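# On the worst-case sample complexity of recovering a dictionary by minimizing total sparsity

Claude

*Autonomous unpublished manuscript*

**A dictionary of $m$ waveforms can be fit to data by capping each code at $k$ nonzero coefficients, or by minimizing the total number of nonzero coefficients. Suppose the generating dictionary satisfies the spark condition and the codes lie in general linear position on a regular family of supports that isolates every waveform. The first method is then known to succeed with order $m^k$ samples per support, and the second with order $m^{2k-1}$. We prove that for large $k$ nearly all of this gap is real. Given $m^{\theta k}$ noiseless samples per support, the worst-case fraction of waveforms missed by the sparsest dictionary tends, as $m$ and then $k$ grow, to $1$ for $\theta\le 3/2$, to $4-2\theta$ for $3/2\le\theta\le2$, and to $0$ for $\theta\ge2$. In particular, a dataset can have a unique and stable $k$-sparse representation that shares no waveform with its sparsest one.**

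Sparse coding, dictionary learning, identifiability, sample complexity, lower bounds

Sparse coding describes signals as combinations of a few waveforms from a learned dictionary (1). Since these waveforms are often read as the causes of the data, it matters whether the data determine them. Several theorems give conditions under which they do when every code is required to be $k$-sparse (2–4). In applications, though, $k$ is seldom known, and it is natural to ask instead for the codes that are sparsest on average. Garfinkle and Hillar (5) proved stable recovery for both formulations, but their bound on the samples per support for the second can be nearly the square of their bound for the first. They left the minimal requirements on the codes open.

Here we show that, for large $k$, this squaring is unavoidable under their hypotheses. We also determine how much of the dictionary can be lost between the two bounds.

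To be specific, let $\mathbf A\in\mathbb R^{n\times m}$ satisfy the *spark condition*, meaning that any $2k$ of its columns are linearly independent. Let $\mathbf y_i=\mathbf A\mathbf x_i$ for $k$-sparse codes $\mathbf x_1,\dots,\mathbf x_N$, and fix a tolerance $\varepsilon\ge0$. Throughout, $k\ge2$, $m\ge 2k$, and the dictionary size $m$ is known.

**Problem 1.** *Find $\mathbf B\in\mathbb R^{n\times m}$ and $k$-sparse $\bar{\mathbf x}_1,\dots,\bar{\mathbf x}_N\in\mathbb R^m$ with*

$$\|\mathbf y_i-\mathbf B\bar{\mathbf x}_i\|_2\le\varepsilon\quad\text{for all } i. \qquad [1]$$

**Problem 2.** *Minimize $\sum_i\|\bar{\mathbf x}_i\|_0$ over all $\mathbf B\in\mathbb R^{n\times m}$ and $\bar{\mathbf x}_1,\dots,\bar{\mathbf x}_N\in\mathbb R^m$ satisfying Eq. [1].*

To our knowledge, no earlier lower bound separates these problems under the hypotheses of (5). The non-uniqueness examples of Cohen and Gillis (6) concern Prob. 1 for complete dictionaries, and those of Awasthi and Vijayaraghavan (7) use discrete coefficients. The recent uniqueness theorem of Peng, Kleinberg, and Garg (8) lets the size and sparsity of the competing representation vary, but it assumes infinitely rich data and a restricted isometry condition on the competitor. Closest in spirit is "feature absorption" (9), in which a sparsity penalty favors a wrong dictionary because one feature is active only together with another. The hypotheses of (5) exclude such data. In our examples, the generating dictionary is provably identifiable, and minimizing sparsity still rejects it.

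> **Significance Statement**
>
> Sparse models are often justified by the principle that the most economical description of data should reveal their causes. We construct datasets whose causes are uniquely and stably determined, yet whose most economical description uses none of them. We also find, asymptotically, how much data rules this out in the worst case.

We state our results in Sec. 1 and prove the two main theorems in Sec. 2. Limitations are discussed in Sec. 3, and the remaining proofs are in the Appendix (Sec. 4).

## 1. Results

We use the combinatorial language of (5). A hypergraph $E\subseteq\binom{[m]}k$ is *$r$-regular* if every vertex lies in exactly $r$ edges. It has the *singleton intersection property (SIP)* if, for each vertex $j$, the edges containing $j$ intersect in $\{j\}$.

**Definition 1.** *Codes are **$M$-diverse on $E$** if they are partitioned into groups, one for each $S\in E$, such that the group of $S$ consists of at least $M$ vectors supported on $S$, any $k$ of which are linearly independent.*

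Suppose $E$ is regular with the SIP. It is shown in (5, Thm. 1) that for small $\varepsilon$, every solution to Prob. 1 agrees with $\mathbf A$ up to permutation, scaling, and an error $O(\varepsilon)$, provided

$$M>(k-1)\binom mk. \qquad [2]$$

The same conclusion holds for Prob. 2 by (5, Cor. 2; Thm. 2 in the latest arXiv version), provided

$$M>(k-1)\left[\binom mk+k|E|\binom m{k-1}\right]. \qquad [3]$$

Say that $\mathbf B$ *misses* the column $\mathbf A_j$ *at accuracy $\delta$* if no multiple of a column of $\mathbf B$ lies within $\delta$ of $\mathbf A_j$. When no accuracy is mentioned, $\delta=0$. Constants implied by $O$, $\Theta$, and $\gtrsim$ in estimates involving $m$ depend only on $k$. Our main result is the following.

**Theorem 1.** *Fix integers $k\ge2000$ and $1\le a\le k/2$. For infinitely many $m$, there exist a regular $E\subseteq\binom{[m]}k$ with the SIP and $|E|=\Theta(m^{k-a})$, a matrix $\mathbf A\in\mathbb R^{2k\times m}$ satisfying the spark condition, $M$-diverse codes on $E$ with exactly*

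$$M=\left\lceil m^{\,2k-a-6k^{2/3}}\right\rceil \qquad [4]$$

*in each group, and a matrix $\mathbf B^\star\in\mathbb R^{2k\times m}$, such that:*

*(i) $\mathbf B^\star$ misses exactly a fraction $2a/k$ of the columns of $\mathbf A$.*

*(ii) For every $\delta>0$ and all small enough $\varepsilon\ge0$, every dictionary solving Prob. 2 is columnwise within $\delta$ of $\mathbf B^\star$, after permutation and scaling. At $\varepsilon=0$, it equals $\mathbf B^\star$ up to permutation and scaling.*

For these hypergraphs, the right side of Eq. [3] is $\Theta(m^{2k-a-1})$. It is therefore optimal up to a factor $m^{6k^{2/3}}$, and its dependence on $|E|$ cannot be removed.

The examples also satisfy Eq. [2]. Thus, as $\varepsilon\to0$, Prob. 1 singles out $\mathbf A$ while Prob. 2 singles out $\mathbf B^\star$. When $k$ is even and $a=k/2$, the two have no column in common.

The trade-off in Thm. 1 between the amount of data and the number of missed columns is essentially the worst possible.

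**Theorem 2.** *Let $\mathbf A$ satisfy the spark condition, and let the codes be $M$-diverse on an $r$-regular $E$ with the SIP. Suppose that Eq. [2] holds and that*

$$\beta:=\frac{k(k-1)\binom m{k-1}}{M-(k-1)\binom mk}<\frac1m. \qquad [5]$$

*Then there are $\kappa,\varepsilon_0>0$, depending on $\mathbf A$ and the codes, with the following property. For $\varepsilon\le\varepsilon_0$ and every integer $0\le a\le k/2$, the fraction of columns of $\mathbf A$ that a solution to Prob. 2 misses at accuracy $\kappa\varepsilon$ is at most*

$$\frac{2a}k+\beta\left(m^{k-a-1}+k^2\right). \qquad [6]$$

To combine the theorems, consider the largest fraction of columns missed by a solution to Prob. 2 at $\varepsilon=0$. The maximum is over all $n$, all $\mathbf A$ satisfying the spark condition, and all $m^{\theta k}$-diverse codes on regular hypergraphs with the SIP. Let $\lambda_k(\theta)$ be its limit superior as $m\to\infty$.

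**Corollary 1.** *For $k\ge2000$ and $\theta>0$, we have $\varphi(\theta)-13k^{-1/3}\le\lambda_k(\theta)\le\varphi(\theta)$, where*

$$\varphi(\theta)=\begin{cases}1,&\theta\le3/2,\\ 4-2\theta,&3/2\le\theta\le2,\\ 0,&\theta\ge2.\end{cases}$$

Our examples have two notable features: some pairs of waveforms almost always occur together, and $\mathbf A$ has short linear dependencies. For fixed $k$, ruling out either one brings the requirement back to $M=O(m^k)$.

**Corollary 2.** *Assume the hypotheses of Thm. 2.*

*(i) If for all vertices $i\ne j$ at least $\rho r$ edges contain $i$ but not $j$, and $\beta m<\rho$, then for $\varepsilon\le\varepsilon_0$ no solution to Prob. 2 misses a column at accuracy $\kappa\varepsilon$.*

*(ii) If any $\min(k^2,m)$ columns of $\mathbf A$ are independent, then at $\varepsilon=0$ no solution to Prob. 2 misses a column.*

The separation condition in (i) also appears in (8), for a different objective. The complete hypergraph satisfies it with $\rho=(m-k)/(m-1)$. In that case, Cor. 2 lowers the requirement of Eq. [3] from $\Theta(m^{2k-1})$ to $O(m^k)$.

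## 2. Proofs of Theorems 1 and 2

Write $\langle\mathbf A_S\rangle$ for the span of the columns of $\mathbf A$ indexed by $S$. For subspaces $U$ and $V$, let $d(U,V)$ be the largest distance from a unit vector of $U$ to $V$. We use two standard facts, both recalled in (5): if $d(U,V)<1$ then $\dim U\le\dim V$, and if $\dim U=\dim V$ then $d(U,V)=d(V,U)$.

Both theorems rest on the observation that a solution to Prob. 2 can only mix waveforms that nearly always occur together.

**Lemma 1.** *Under the hypotheses of Thm. 2, there are $\kappa',\varepsilon_0>0$ such that the following holds for every solution $\mathbf B$ to Prob. 2 with $\varepsilon\le\varepsilon_0$. There exist an integer $0\le b\le\beta|E|$, two partitions $\{C_h\}$ and $\{K_h\}$ of $[m]$ with $|C_h|=|K_h|\le k$, and integers $\ell_h\ge0$ with $\sum_h\ell_h=kb\le\beta mr$, such that for every $h$:*

*(i) at least $r-\ell_h$ edges contain $C_h$;*

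*(ii) the columns of $\mathbf B_{K_h}$ are independent, and $d(\langle\mathbf A_{C_h}\rangle,\langle\mathbf B_{K_h}\rangle)\le\kappa'\varepsilon$.*

We call the sets $C_h$ *classes*.

*Proof of Thm. 2.* Set $\kappa=\kappa'\max_j\|\mathbf A_j\|_2$. By Lem. 1(ii), a column whose class is a singleton is not missed at accuracy $\kappa\varepsilon$. If $b=0$, all classes are singletons by Lem. 1(i) and the SIP. So assume $b\ge1$.

Let $t(S)$ count the vertices of $S$ lying in classes of size at least two. At most $\sum_h|C_h|\ell_h\le k^2b$ edges fail to be unions of classes. If an edge $S$ is a union of classes and $t(S)\ge2a+1$, it consists of at most $k-\lceil t(S)/2\rceil\le k-a-1$ classes. There are at most $m^{k-a-1}$ such edges. By regularity, the fraction of vertices in classes of size at least two is

$$\frac1{k|E|}\sum_{S\in E}t(S)\le\frac{2a}k+\frac{m^{k-a-1}+k^2b}{|E|}.$$

Since $1\le b\le\beta|E|$, Eq. [6] follows. □

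We turn to Thm. 1. The plan is to pair up waveforms so that only $m$ edges split a pair. Changing the basis within each pair then costs at most $kmM$ extra coefficients. We arrange that one particular change of basis saves a coefficient on many more samples than that. The difficulty is to do so while preserving both the spark condition and general linear position.

Fix $k$ and $a$ as in Thm. 1, and set

$$c=k-2a,\qquad s=\lceil k^{1/3}/3\rceil,\qquad \Lambda=(2s+1)(s+1),\qquad \Delta=k/s+6\Lambda+5,$$

$$h_0=k,\qquad h_1=\lfloor k/2\rfloor-1,\qquad h_2=\lceil k/2\rceil-1.$$

We have $\Delta+2\le\frac{13}3k^{2/3}+14k^{1/3}+43$, and for $k\ge2000$ one checks that

$$\Delta+2\le6k^{2/3}\le k/2-1,\qquad s\ge2,\qquad h_1\ge3s+1,\qquad k\ge5s+4. \qquad [7]$$

We work with three disjoint finite sets of *nodes* $\Omega_0,\Omega_1,\Omega_2$, called *pools*. The nodes of each pool carry distinct integer labels.

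**Definition 2.** *A family of equally large subsets of a pool is **balanced** if, for each $1\le i\le2s+1$, all of its members have the same sum of $i$-th powers of labels. A family of $(k-2)$-sets is **spread** if, for $2\le j\le k$, any $j$ distinct members have a union of size at least $k-2+(j-1)k/s$.*

**Lemma 2.** *For arbitrarily large $q$, there are pools and nonempty families $\mathcal S,\mathcal T$ such that:*

*(a) $|\Omega_1|+|\Omega_2|=q$, while $\Omega_0$ consists of $q'\le q$ disjoint pairs and at most $q/k$ single nodes (none if $c=0$).*

*(b) $\mathcal S$ is a balanced family of $k$-subsets of $\Omega_0$, each made of $a$ pairs and $c$ single nodes.*

*(c) $\mathcal T$ is a spread family of at least $k$ subsets of $\Omega_1\cup\Omega_2$. For $j=1,2$, the sets $T\cap\Omega_j$ with $T\in\mathcal T$ form a balanced family of $h_j$-sets.*

*(d) Every node, apart from the single nodes of $\Omega_0$, lies in $S\cup T$ for $\gtrsim q^{2k-a-\Delta}$ choices of $(S,T)\in\mathcal S\times\mathcal T$.*

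The next lemma realizes these families geometrically, so that the span of every $S$ meets the span of every $T$. For a set $X$ of nodes, define its *weight* to be $w(X)=|X\cap\Omega_0|+2|X\setminus\Omega_0|$.

**Lemma 3.** *Given pools and families as in Lem. 2, there is a matrix $\mathbf V$ with $2k$ rows and one column per node, and there are subspaces $Q(S,T)$ for $(S,T)\in\mathcal S\times\mathcal T$, such that:*

*(a) The columns of $\mathbf V_X$ are independent if $|X|\le2k$ and either $|X\cap\Omega_0|\le k-s$ or $|X\setminus\Omega_0|\le k-2-2s$.*

*(b) $Q(S,T)\subseteq\langle\mathbf V_S\rangle\cap\langle\mathbf V_T\rangle$. In either of the bases $\mathbf V_S$ and $\mathbf V_T$, any two coordinates of a vector in $Q(S,T)$ can be prescribed arbitrarily.*

*(c) If $w(X)\le2k-2$ and $Q(S,T)\subseteq\langle\mathbf V_X\rangle$, then $S\subseteq X$ or $T\subseteq X$.*

*(d) For $j\le k$ and distinct $T_1,\dots,T_j$, we have $\dim\sum_{i=1}^jQ(S,T_i)\ge j$.*

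We also need Rado's theorem (10): subspaces $W_1,\dots,W_k$ have linearly independent representatives $\mathbf w_i\in W_i$ if and only if, for every $j$, any $j$ of them span a space of dimension at least $j$.

*Proof of Thm. 1.* Apply Lems. 2 and 3 with $q$ large.

**Step 1: the hypergraph.** Take $2a$ disjoint copies of the node set and group the copies into $a$ couples. Their nodes will be vertices, which we partition into *blocks*. The blocks of size two are:

- the pairs in each copy of $\Omega_0$;
- for each couple and each $t\in\Omega_1\cup\Omega_2$, the *cross block* formed by the two copies of $t$.

There are $a\mu$ of these, where $\mu=2q'+q$. The single nodes form blocks of size one, and there are at most $c\mu$ of them. Add extra vertices, each its own block, until there are exactly $c\mu$ blocks of size one. The number of vertices is then $m=k\mu$, and $kq\le m\le3kq$.

A *main edge* is any union of $a$ blocks of size two and $c$ blocks of size one. There are $\Theta(m^{k-a})$ main edges, and each vertex lies in exactly a fraction $1/\mu$ of them.

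Next, order the vertices cyclically: first one vertex from each block of size two, then their partners in the same order, then the rest. Partners are at cyclic distance $a\mu\ge k$, so no interval of length $k$ is a main edge. Let $E$ consist of the main edges and these $m$ intervals. It is regular, and the intervals alone give it the SIP.

**Step 2: the dictionaries.** Give each copy its own direct summand $\mathbb R^{2k}$, and each extra vertex its own summand $\mathbb R$. The columns of $\mathbf B^\star$ are the columns of $\mathbf V$ in each copy, together with a basis vector for each extra vertex.

On blocks of size one, let $\mathbf A$ agree with $\mathbf B^\star$. On each block $Z$ of size two, let the columns of $\mathbf A_Z$ be generic vectors of the plane $\langle\mathbf B^\star_Z\rangle$. In particular, they span this plane, and neither is parallel to a column of $\mathbf B^\star_Z$.

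To verify the spark condition, fix a set $J$ of $2k$ vertices. Independence of the columns of $\mathbf A_J$ is a Zariski-open condition, so it is enough to exhibit one choice of vectors for which it holds. We choose columns of $\mathbf B^\star$, and may treat each couple separately.

Suppose $J$ has $n_1\ge n_2$ vertices in the couple's two copies of $\Omega_0$, contains $f$ of its cross blocks, and meets $g$ others in one vertex. Then $n_1+n_2+2f+g\le2k$. For the last $g$ blocks, choose the column in the second copy, and elsewhere choose $\mathbf A_j=\mathbf B^\star_j$. By Eq. [7]:

- In the first copy, either $n_1\le k-s$ or $f<(k+s)/2\le k-2-2s$.
- In the second copy, either $n_2\le k-s$ or $f+g<2s\le k-2-2s$.

Lem. 3(a) now gives independence in both copies, as required.

From here on, $S$, $T$, and $Q(S,T)$ refer to any one copy. Each block contributes weight at most two to that copy. Projecting onto its summand and applying Lem. 3(c), we see that for every union $Y$ of at most $k-1$ blocks,

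$$Q(S,T)\subseteq\langle\mathbf A_Y\rangle\implies S\subseteq Y\ \text{ or }\ T\subseteq Y. \qquad [8]$$

The spark condition and the contrapositive of Eq. [8] are witnessed by finitely many independent sets of at most $2k$ vectors. A generic linear map to $\mathbb R^{2k}$ therefore preserves them. It also preserves Lem. 3(b) and (d), since it is injective on the span of any $k$ blocks. We apply such a map and keep the same notation.

By the spark condition, the spans of any $k$ distinct blocks form a direct sum. Hence $\mathbf B^\star$ misses precisely the $2a\mu$ columns of $\mathbf A$ in blocks of size two. This proves (i).

**Step 3: the data.** In each copy and for each $(S,T)$, choose a paired node $u=u(S,T)\in S$. Do so evenly, so that for fixed $S$ each of its $2a$ paired nodes is chosen for at least $\lfloor|\mathcal T|/k\rfloor\ge|\mathcal T|/(2k)$ sets $T$. Define

$$W(S,T)=Q(S,T)+\langle\mathbf B^\star_u\rangle\ \subseteq\ \langle\mathbf A_S\rangle\cap\langle\mathbf B^\star_{T\cup\{u\}}\rangle.$$

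Put one *planted* sample from $W(S,T)$ into the group of the main edge $S$. We say that this sample *needs* the $k-1$ vertices of $T\cup\{u\}$. Let $P$ be the total number of planted samples. By Lem. 2(d) and Eqs. [4] and [7], every vertex in a block of size two is needed by at least $R$ of them, where

$$R\gtrsim m^{2k-a-\Delta}\gtrsim m^2M. \qquad [9]$$

Note that $M\ge m^{k+1}\ge|\mathcal T|$. Fill the group of each $S\in E$ to size exactly $M$ with samples from $\langle\mathbf A_S\rangle$.

Each sample $\mathbf y_i$ is thus to be drawn from an assigned subspace $W_i$. Fix a basis of every $W_i$, and let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of these bases and of $\mathbf A$. Choose the coordinates of all samples in these bases to be algebraically independent over $\mathbb F$. By Lem. 3(d) and Rado's theorem, any $k$ subspaces in one group have independent representatives, so the corresponding samples are independent. The codes of these samples with respect to $\mathbf A$ are therefore $M$-diverse.

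With the dictionary $\mathbf B^\star$, a planted sample takes at most $k-1$ coefficients. Any other sample on a main edge takes at most $k$, and a sample on an interval takes at most $2k$. For every $\varepsilon\ge0$, the optimal value of Prob. 2 is consequently at most

$$kN-P+kmM. \qquad [10]$$

**Step 4: limits of solutions.** Let $\mathbf B^\nu$ solve Prob. 2 with tolerances $\varepsilon_\nu\to0$, where $\varepsilon_\nu=0$ is allowed. To prove (ii), it suffices to show that some subsequence converges to $\mathbf B^\star$ after permutation and scaling.

Since $M\ge m^{k+1}$, we have $\beta m=O(1/m)$, so Lem. 1 applies for large $\nu$. If $i$ and $j$ lie in different blocks, at most a fraction $1/\mu$ of the main edges through $i$ contain $j$. For large $q$, it follows that at least $r/2>\beta mr$ edges contain $i$ but not $j$. By Lem. 1(i), every class lies within a block.

Using Lem. 1(ii), we may normalize the columns to unit length, permute them, and pass to a subsequence so that:

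- $\langle\mathbf B^\nu_Z\rangle\to\langle\mathbf A_Z\rangle$ for every block $Z$;
- $\mathbf B^\nu$ converges to a matrix $\mathbf B^\infty$;
- the support $\Sigma_i$ of the $i$-th recovered code does not depend on $\nu$.

Call the sample $\mathbf y_i$ *cheap* if $|\Sigma_i|<k$. For a cheap sample and a block $Z$ meeting $\Sigma_i$, let $H_{i,Z}$ be the limit of $\langle\mathbf B^\nu_{Z\cap\Sigma_i}\rangle$. It equals $\langle\mathbf A_Z\rangle$ if $Z\subseteq\Sigma_i$. Otherwise, it is a line in $\langle\mathbf A_Z\rangle$ spanned by a column of $\mathbf B^\infty_Z$. The sum $H_i=\bigoplus_ZH_{i,Z}$ is direct, so $\langle\mathbf B^\nu_{\Sigma_i}\rangle\to H_i$. Thus $\dim H_i=|\Sigma_i|$ and $\mathbf y_i\in H_i$.

Call a cheap sample *exceptional* if $W_i\not\subseteq H_i$. Its coordinates then satisfy a nontrivial linear equation over $\mathbb F(\mathbf B^\infty)$. Different samples have disjoint sets of coordinates, so adjoining the entries of $\mathbf B^\infty$ to $\mathbb F$ lowers the transcendence degree of the coordinates by at least the number of exceptional samples. As $\mathbf B^\infty$ has $2km$ entries, at most $2km$ samples are exceptional.

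**Step 5: identifying the limit.** Let $\mathbf y_i$ be cheap and not exceptional. Then $\dim W_i<k$, so it is planted, say with $W_i=W(S,T)\subseteq H_i$. Let $Y$ be the union of the blocks meeting $\Sigma_i$. By Eq. [8], $Y$ contains $S$ or $T$.

If $S\subseteq Y$, then Lem. 3(b) forces $H_{i,Z}=\langle\mathbf A_Z\rangle$ for every block $Z\subseteq S$. This gives $\dim H_i\ge k$, a contradiction.

Hence $T\subseteq Y$. By Lem. 3(b), each $\mathbf B^\star_t$ with $t\in T$ lies in the summand of $H_i$ belonging to its block. The same holds for $\mathbf B^\star_u\in H_i$, because the blocks of $Y$ and the block of $u$ number at most $k$ and so form a direct sum.

The vertices of $T\cup\{u\}$ lie in $k-1$ different blocks, while $\dim H_i\le k-1$. Therefore $|\Sigma_i|=k-1$ and all these summands are lines. In particular, for each vertex $j$ that the sample needs, $\mathbf B^\star_j$ is parallel to a column of $\mathbf B^\infty$ in the same block.

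Now suppose that for some $j$ in a block $Z$ of size two, $\mathbf B^\star_j$ is parallel to neither column of $\mathbf B^\infty_Z$. Then at most $P-R$ samples are cheap and not exceptional, so

$$\sum_i|\Sigma_i|\ge kN-(P-R)-2k^2m.$$

By Eq. [9], this exceeds Eq. [10] for large $q$, contradicting optimality. Thus $\mathbf B^\infty$ agrees with $\mathbf B^\star$, up to permutation and scaling, on every block of size two. On blocks of size one it does so by Step 4. □

## 3. Discussion

Capping the sparsity of each code and minimizing total sparsity are different inverse problems, even when the cap is exactly right. In Prob. 1, one well-sampled support that separates two waveforms is binding. In Prob. 2, that support can be outweighed by small savings on all the others. Thm. 1 shows that the spark condition and general linear position do little to limit those savings.

The shape of Cor. 1 has a simple explanation. Missed waveforms must occur in clusters. If a fraction $\alpha$ of them are missed, regularity leaves room for only about $m^{(1-\alpha/2)k}$ supports. Each can contribute savings on about $m^k$ samples, for a total of about $m^{(2-\alpha/2)k}$. Thm. 2 makes this count rigorous, and Thm. 1 shows that it is nearly attained.

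Our lower bound concerns exact minimizers in the worst case. The examples use large $k$ and codes tailored to the dictionary, we do not control their conditioning, and $\mathbf B^\star$ saves only a vanishing fraction of all coefficients. They limit what can be deduced from the hypotheses of (5), but they do not show that failure is typical for random codes.

Several questions remain. We do not know whether the loss of $6k^{2/3}$ in Eq. [4] can be replaced by a constant, or what the exact exponents are for small $k$. It would also be interesting to locate the transition between Thm. 1, where any $2k$ columns are independent, and Cor. 2(ii), where any $k^2$ are.

### References

1. Olshausen B, Field D (1996) Emergence of simple-cell receptive field properties by learning a sparse code for natural images. *Nature* 381(6583):607–609.
2. Georgiev P, Theis F, Cichocki A (2005) Sparse component analysis and blind source separation of underdetermined mixtures. *IEEE Transactions on Neural Networks* 16:992–996.
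3. Aharon M, Elad M, Bruckstein A (2006) On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra and its Applications* 416(1):48–67.
4. Hillar C, Sommer F (2015) When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Transactions on Information Theory* 61(11):6290–6297.
5. Garfinkle C, Hillar C (2016) On the uniqueness and stability of dictionaries for sparse representation of noisy signals. arXiv:1606.06997.
6. Cohen J, Gillis N (2018) Identifiability of complete dictionary learning. arXiv:1808.08765.
7. Awasthi P, Vijayaraghavan A (2018) Towards learning sparsely used dictionaries with arbitrary supports. arXiv:1804.08603.
8. Peng K, Kleinberg J, Garg N (2026) A testable theory of atomic features. arXiv:2610.05794.
9. Chanin D, et al. (2024) A is for absorption: Studying feature splitting and absorption in sparse autoencoders. arXiv:2409.14507.
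10. Rado R (1942) A theorem on independence relations. *Quarterly Journal of Mathematics* 13:83–89.
11. Hardy G, Wright E (1979) *An Introduction to the Theory of Numbers.* (Oxford University Press), 5th ed., Ch. 21.
12. Brown W, Erdős P, Sós V (1973) Some extremal problems on $r$-graphs, in *New Directions in the Theory of Graphs.* (Academic Press), pp. 53–63.
13. Ben-Sasson E, Kopparty S, Radhakrishnan J (2010) Subspace polynomials and limits to list decoding of Reed–Solomon codes. *IEEE Transactions on Information Theory* 56(1):113–120.

## 4. Appendix

We prove Lems. 1–3 and then the corollaries. The proof of Lem. 1 adds a merging step to the pigeonhole and incidence counts of (5). Lem. 2 combines the classical pigeonhole argument for the Prouhet–Tarry–Escott problem (11) with the deletion method of (12). Lem. 3 uses many split polynomials with common leading coefficients, a device familiar from lower bounds for list decoding (13).

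*Proof of Lem. 1.* Let $\sigma>0$ be the least singular value among all matrices formed by $k$ samples of one group, and assume $\varepsilon<\sigma/\sqrt k$. Suppose $k$ samples in the group of $S$ have recovered codes supported in a common set $T$ with $|T|\le k$. These samples form a basis of $\langle\mathbf A_S\rangle$. Expanding a unit vector in this basis gives

$$d(\langle\mathbf A_S\rangle,\langle\mathbf B_T\rangle)\le\sqrt k\,\varepsilon/\sigma<1. \qquad [11]$$

Hence $|T|=k$, the columns of $\mathbf B_T$ are independent, and Eq. [11] also holds with the subspaces exchanged.

It follows that each group has at most $(k-1)\binom m{k-1}$ recovered codes with fewer than $k$ nonzero entries. Relative to $k$ coefficients per sample, these codes save at most $k(k-1)\binom m{k-1}$ coefficients per group.

Call $S$ *good* if some $k$-set $\pi(S)$ contains the supports of $k$ recovered codes of its group. Let $b$ be the number of other edges. Each of them has at least $M-(k-1)\binom mk$ recovered codes with more than $k$ nonzero entries. The true codes are feasible, so $\sum_i\|\bar{\mathbf x}_i\|_0\le kN$, and therefore $b\le\beta|E|$. Since $k|E|=mr$, we get $kb\le\beta mr<r$.

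For nonempty $F\subseteq E$, the spark condition gives $\bigcap_{S\in F}\langle\mathbf A_S\rangle=\langle\mathbf A_{\cap F}\rangle$. By equivalence of norms on the quotient by this intersection, there is a constant $\kappa''$ such that for all $F$ and $\mathbf y$,

$$\operatorname{dist}(\mathbf y,\langle\mathbf A_{\cap F}\rangle)\le\kappa''\max_{S\in F}\operatorname{dist}(\mathbf y,\langle\mathbf A_S\rangle).$$

For nonempty $K\subseteq[m]$, let $F(K)$ be the set of good edges $S$ with $K\subseteq\pi(S)$. If $F(K)\neq\emptyset$, put $C(K)=\bigcap F(K)$. In this case, the columns of $\mathbf B_K$ are independent, and with $\kappa'=\kappa''\sqrt k/\sigma$ we have

$$d(\langle\mathbf B_K\rangle,\langle\mathbf A_{C(K)}\rangle)\le\kappa'\varepsilon. \qquad [12]$$

For $\varepsilon<1/\kappa'$, this implies $|K|\le|C(K)|\le k$. In particular, the edges of $F(K)$ share a vertex, so $|F(K)|\le r$.

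Define $\ell(K)=\sum_{j\in K}(r-|F(\{j\})|)$. Its terms are nonnegative, and counting incidences gives

$$\ell([m])=mr-k(|E|-b)=kb.$$

Start from the partition of $[m]$ into singletons. Every part $K$ satisfies

$$|F(K)|\ge r-\ell(K)>0. \qquad [13]$$

Whenever two parts $K,K'$ have $C(K)\cap C(K')\ne\emptyset$, merge them. Both $F(K)$ and $F(K')$ then lie among the $r$ edges through one vertex. Their intersection $F(K\cup K')$ thus has at least $r-\ell(K)-\ell(K')$ elements, so Eq. [13] is preserved.

When no merge is possible, call the parts $K_h$, and set $C_h=C(K_h)$ and $\ell_h=\ell(K_h)$. The $C_h$ are disjoint and $|C_h|\ge|K_h|$. Since $\sum_h|K_h|=m$, equality holds throughout and the $C_h$ partition $[m]$. Eq. [13] gives (i), and Eq. [12] with the symmetry of $d$ gives (ii). □

*Proof of Lem. 2.* Implied constants again depend only on $k$. We use two observations.

First, for $j\le k\le p$, the first $2s+1$ power sums of a $j$-subset of $[p]$ take $O(p^\Lambda)$ joint values. Hence there is a nonempty balanced family of $\gtrsim p^{j-\Lambda}$ such subsets.

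Second, a family of $f$ sets on $p$ points can be *pruned* by repeatedly deleting a point that lies in fewer than $f/(2p)$ remaining sets, along with those sets. More than half of the sets survive, and every surviving point lies in at least $f/(2p)$ of them.

For large $p$, choose balanced families of $h_1$-sets and $h_2$-sets in two copies of $[p]$. Their unions form a family $\mathcal T_0$ of size $\gtrsim p^{k-2-2\Lambda}$. Retain each member independently with probability $\tau=p^{-k/s-2\Lambda-1}$.

For $2\le j\le k$, at most $O(p^{k-2+(j-1)k/s})$ subfamilies of size $j$ violate the spread condition. The expected number retained is

$$O\left(\tau p^{k-2}(\tau p^{k/s})^{j-1}\right)=O(\tau p^{k-3-2\Lambda})=o(\tau|\mathcal T_0|).$$

Deleting one member of each leaves, for some outcome, a spread family of size $\gtrsim p^{k-3-k/s-4\Lambda}$. Prune it to obtain $\mathcal T$, and let $\Omega_1,\Omega_2$ consist of the surviving points. Their total number $q$ is at most $2p$. The exponent $k-4-k/s-4\Lambda$ is positive, so $|\mathcal T|$ and $q$ tend to infinity with $p$, and every node lies in $\gtrsim q^{k-4-k/s-4\Lambda}$ members of $\mathcal T$.

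Next, prune a balanced family of $\gtrsim q^{a-\Lambda}$ many $a$-subsets of $[q]$. Replace each surviving point $x$ by a pair of nodes labeled $2x-1$ and $2x$. By the binomial theorem the family stays balanced, and each pair lies in $\gtrsim q^{a-\Lambda-1}$ members.

If $c>0$, take single nodes labeled $-1,\dots,-\lfloor q/k\rfloor$ and a balanced family of $\gtrsim q^{c-\Lambda}$ many $c$-subsets of them. If $c=0$, take the family $\{\emptyset\}$. Let $\mathcal S$ consist of all unions of one member from each of these last two families. Properties (a)–(c) hold, and (d) follows from

$$(k-4-k/s-4\Lambda)+(a-\Lambda-1)+(c-\Lambda)=2k-a-\Delta.\qquad\square$$

For Lem. 3, we place the nodes on a polynomial curve. Given a monic polynomial $p_0$ of degree $2k-2$, let $D=2k-2-s$ and define

$$\boldsymbol\gamma(z)=\left(1,z,\dots,z^{D-1},\ p_0(z),zp_0(z),\dots,z^{s+1}p_0(z)\right)\in\mathbb R^{2k}. \qquad [14]$$

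**Lemma 4.** *Let $e_0,e_1,n_0,n_1$ be nonnegative integers with $e_0+e_1=2k-2$, $n_0+n_1\le2k$, and $n_1\le e_1-s$. There is $\delta>0$ with the following property. If $p_0$ has $e_0$ roots within $\delta$ of $0$ and $e_1$ roots within $\delta$ of $1$, then the values of $\boldsymbol\gamma$ at any $n_0$ distinct points within $\delta$ of $0$ and any $n_1$ distinct points within $\delta$ of $1$ are jointly independent.*

*Proof.* Replace the values in each cluster by their successive divided differences. As $\delta\to0$, these converge to Taylor coefficients. It therefore suffices to take $p_0=z^{e_0}(z-1)^{e_1}$ and show that the derivatives $\boldsymbol\gamma^{(i)}(0)$ for $i<n_0$ and $\boldsymbol\gamma^{(i)}(1)$ for $i<n_1$ are independent. By increasing $n_0$, we may assume $n_0+n_1=2k$.

A vector orthogonal to all of them corresponds to polynomials $f,g$, with $\deg f<D$ and $\deg g\le s+1$, such that $z^{n_0}(z-1)^{n_1}$ divides $f+p_0g$. Put $e=e_1-n_1\ge s$. Then $f=(z-1)^{n_1}f_1$ with $\deg f_1<e_0+e-s$, and

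$$z^{e_0+e+2}\ \text{ divides }\ f_1+z^{e_0}(z-1)^eg.$$

Hence the $s+2$ coefficients of $z^{e-s},\dots,z^{e+1}$ in $(z-1)^eg$ vanish. This polynomial has degree at most $e+s+1$, so it has at most $e$ nonzero terms. It also has a positive root of multiplicity at least $e$, so by Descartes' rule of signs it is zero. Thus $g=0$. Now $f$ has $2k$ roots counted with multiplicity and degree less than $D$, so $f=0$. □

*Proof of Lem. 3.* Give a node $u\in\Omega_j$ with label $x$ the position $z_u=\xi_j+\omega_jx$, where the six real parameters $\xi_j,\omega_j$ are to be chosen. Write $p_X(z)=\prod_{u\in X}(z-z_u)$. Fix $S_0\in\mathcal S$ and $T_0\in\mathcal T$, take $p_0=p_{S_0\cup T_0}$ in Eq. [14], and set $\mathbf V_u=\boldsymbol\gamma(z_u)$. When all positions are distinct, define for $U=S\cup T$

$$\mathbf q_g=\sum_{u\in S}\frac{g(z_u)}{p_U'(z_u)}\mathbf V_u,\qquad Q(S,T)=\{\mathbf q_g:\deg g<s\}. \qquad [15]$$

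Properties (a), (c), and (d) will follow from finitely many rank conditions on matrices whose entries are rational in the parameters. It is enough to verify each condition at one parameter value where its entries are defined. A generic value then satisfies all of them and makes all positions distinct.

*Property (a).* The hypothesis gives $|X\cap\Omega_j|\le h_j-s$ for some $j\in\{0,1,2\}$. Place that pool close to $1$ and the others close to $0$, at distinct positions, and apply Lem. 4.

*Property (b).* By balance and the binomial theorem, the roots of $p_U$ and $p_0$ have the same first $2s+1$ power sums, whatever the parameters. Newton's identities give $\deg(p_0-p_U)\le2k-2s-4$.

At the roots of $p_U$, the polynomial $z^ip_0$ agrees with $z^i(p_0-p_U)$, whose degree is less than $D$ for $i\le s+1$. So if $\deg g<s$, every coordinate of $g\boldsymbol\gamma$ agrees at these roots with a polynomial of degree at most $D+s-2=|U|-2$. The leading coefficient in Lagrange's interpolation formula therefore vanishes:

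$$\sum_{u\in U}\frac{g(z_u)}{p_U'(z_u)}\mathbf V_u=\mathbf 0,\qquad\text{so}\qquad\mathbf q_g=-\sum_{t\in T}\frac{g(z_t)}{p_U'(z_t)}\mathbf V_t.$$

Both $\mathbf V_S$ and $\mathbf V_T$ have independent columns by (a). Since $s\ge2$, any two values of $g$ can be prescribed, and (b) follows.

*Property (c).* Suppose $w(X)\le2k-2$, $u\in S\setminus X$, and $t\in T\setminus X$. We show that, generically, the vector $\mathbf q_1$ given by $g=1$ lies outside $\langle\mathbf V_X\rangle$.

Let $t\in\Omega_j$ and $\{j,j'\}=\{1,2\}$. Form two clusters, $\Omega_0\cup\Omega_j$ and $\Omega_{j'}$. They carry $k+h_j$ and $h_{j'}$ roots of $p_0$, respectively. In at least one cluster, the set $X^+=X\cup\{u\}$ has at least $s$ fewer nodes than there are roots. Otherwise Eq. [7] would give

$$2k-1\ge w(X^+)>(k+h_j-s)+2(h_{j'}-s)=2k-2+h_{j'}-3s\ge2k-1.$$

Place that cluster close to $1$ and the other close to $0$, in such a way that $z_u=z_t$ and no other two positions coincide. This is possible with small nonzero scales for which $\omega_0/\omega_j$ is irrational. Since $t\notin X^+$, Lem. 4 shows that $\mathbf V_{X^+}$ has independent columns.

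By Eq. [15], the rational vector function $(z_u-z_t)\mathbf q_1$ is defined at this parameter value, and there it is a nonzero multiple of $\mathbf V_u$. The matrix $[\mathbf V_X,\ (z_u-z_t)\mathbf q_1]$ thus has full column rank at this value, and hence generically.

*Property (d).* Fix distinct positions for the nodes of $\Omega_1\cup\Omega_2$, and consider the spaces of rational functions $G_i=\{g/p_{T_i}:\deg g<s\}$. Let $m_i\le k$ be the number of nodes of $T_i$ outside $T_1\cup\dots\cup T_{i-1}$. Taking residues at these nodes annihilates $G_1+\dots+G_{i-1}$ and has rank $\min(s,m_i)$ on $G_i$. Because $\mathcal T$ is spread,

$$\dim\sum_{i=1}^jG_i\ \ge\ \sum_{i=1}^j\min(s,m_i)\ \ge\ s+\frac sk\sum_{i=2}^jm_i\ \ge\ s+j-1\ \ge\ j.$$

Choose $j$ independent functions in this sum, and a point $\xi_0$ away from the fixed positions at which their Wronskian is nonzero. For small $\omega_0\ne0$, divided differences show that their vectors of values at the positions of $S$ are independent. The coefficient of $\mathbf V_u$ in Eq. [15] is $(g/p_T)(z_u)$ times the factor $1/p_S'(z_u)$, which does not depend on $T$. The coefficient vectors therefore span at least $j$ dimensions at this parameter value, and hence generically. Together with the independence of the columns of $\mathbf V_S$, this proves (d). □

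*Proof of Cor. 1.* The upper bound is trivial for $\theta\le3/2$. For $\theta>3/2$, take $a=\max\{0,\lfloor(2-\theta)k\rfloor\}$. Then $m^{\theta k}\ge m^{2k-a-1}$, so $\beta=O(m^{a-k})$. For large $m$, Thm. 2 bounds the missed fraction by $2a/k+O(1/m)$, and $2a/k\le\varphi(\theta)$.

For the lower bound, take $a=\min\{\lfloor k/2\rfloor,\lfloor(2-\theta)k-6k^{2/3}\rfloor\}$. If $a\ge1$, Thm. 1 gives

$$\lambda_k(\theta)\ge2a/k\ge\varphi(\theta)-12k^{-1/3}-2/k.$$

If $a<1$, then $\varphi(\theta)\le12k^{-1/3}+2/k$, and the claim is trivial. □

*Proof of Cor. 2.* If distinct vertices $i,j$ share a class, Lem. 1(i) shows that at most $\beta mr$ edges contain $i$ but not $j$. Under the hypothesis of (i), all classes are therefore singletons, and Lem. 1(ii) gives the claim.

For (ii), Lem. 1 at $\varepsilon=0$ gives $\mathbf B=\mathbf A\mathbf G$ for an invertible $\mathbf G$ with $k$-sparse columns. If $\|\bar{\mathbf x}_i\|_0<k$, then $\mathbf G\bar{\mathbf x}_i-\mathbf x_i$ is a $k^2$-sparse vector in the kernel of $\mathbf A$. Hence $\bar{\mathbf x}_i=\mathbf G^{-1}\mathbf x_i$.

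Let $S$ be a good edge, as in the proof of Lem. 1. Then $\langle\mathbf B_{\pi(S)}\rangle=\langle\mathbf A_S\rangle$, so by the spark condition the columns of $\mathbf G_{\pi(S)}$ are supported on $S$. Thus $\mathbf G^{-1}$ maps the vectors supported on $S$ bijectively onto those supported on $\pi(S)$. By general linear position, each of these $k$ coordinates of $\mathbf G^{-1}\mathbf x_i$ vanishes for at most $k-1$ members of the group. A good group therefore saves at most $k(k-1)$ coefficients.

If $b\ge1$, comparing costs with savings and using $|E|\le\frac mk\binom m{k-1}$ gives

$$b\left[M-(k-1)\binom mk\right]\le k(k-1)\left[|E|+b\binom m{k-1}\right]\le b\,k(k-1)\,m\binom m{k-1}.$$

This contradicts Eq. [5]. So $b=0$, and all classes are singletons by the SIP. □
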